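# Moment thresholds for divergence regularized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the choice of divergence governs the sample complexity of regularized optimal transport between heavy-tailed marginals. For the cost $|x-y|^p$ in dimension $d>2\min\{p,2\}$, the regularized cost can be estimated at rate $n^{-1/2}$ from $2p$ moments if and only if the generator of the divergence grows at least like $t^{3/2}$. For the polynomial $\alpha$-divergences we find the exact exponent of the worst-case error, for every $\alpha>1$, dimension and tail index. The empirical cost attains this exponent, and no estimator improves on it. When $\alpha<3/2$, the curse of dimensionality returns through the tails, and we compute the number of moments that removes it.

## 1. Introduction

Consider two independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ in $\mathbb R^d$, with empirical measures $\mu_n$ and $\nu_n$. For a cost $c$, a convex function $\varphi$ and $\varepsilon>0$, the regularized optimal transport cost is

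$$\mathcal C_\varepsilon(\mu,\nu):=\inf_{\pi}\int c\,d\pi+\varepsilon\int\varphi\Big(\frac{d\pi}{d(\mu\otimes\nu)}\Big)\,d(\mu\otimes\nu),\tag{ROT}$$

where $\pi\ll\mu\otimes\nu$ ranges over couplings of $\mu$ and $\nu$. We write $\mathcal C_0$ for the unregularized cost. Our object of study, at fixed $\varepsilon>0$, is

$$\mathbb E\big|\mathcal C_\varepsilon(\mu_n,\nu_n)-\mathcal C_\varepsilon(\mu,\nu)\big|.\tag{1.1}$$

Han and Wiesel [HW] showed that (1.1) is at most $n^{-1/2}$ up to logarithmic factors. Their theorem covers radial costs growing like $|x-y|^p$, marginals with exponential tails, and a wide class of divergences. In their bound the tails set a truncation radius, while $\varphi$ only affects constants.

We ask whether these two ingredients interact. *Can a stronger divergence compensate for heavier tails, and how strong must it be?* At least $2p$ moments are needed for the rate $n^{-1/2}$, because for $\nu=\delta_0$ the problem is to estimate the mean of $|X_1|^p$.

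Theorem 2.4 identifies the divergences for which $2p$ moments also suffice. Outside of low dimensions, they are exactly those with

$$\liminf_{t\to\infty}\varphi(t)/t^{3/2}>0.$$

Thus the quadratic penalty qualifies and the entropy does not. Theorem 2.5 gives the full trade-off for $\varphi(t)=(t^\alpha-1)/\alpha$. For example, for the quadratic cost with $d>4$ and $1<\alpha<3/2$, the critical number of moments is

$$q_*=\frac{(2\alpha-1)\,d}{1+(\alpha-1)(d-2)} .$$

Above $q_*$ the empirical cost converges at rate $n^{-1/2}$, with no logarithm. Below $q_*$ every estimator is slower by a power of $n$.

### 1.1. Related work

For unregularized transport, rates under moment conditions are due to Fournier and Guillin [FG] when $\mu=\nu$, and to Staudt and Hundrieser [SH] in general. As they do, we split space into dyadic scales.

For the entropic penalty, parametric rates for bounded or subgaussian marginals were obtained in [Ge, MeN, RS, St, GH]. Leung, Okada and Wong [LOW] recently found the minimax rate for such marginals jointly in $n$ and $\varepsilon$, up to logarithms.

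For other divergences, the first rates [BEZ] were slower than $n^{-1/2}$. Apart from [HW], the closest work is that of González-Sanz, Nutz and Stromme [GNS]. They prove parametric bounds for general divergences, including dimension-free ones, for compact supports and bounded costs. Applying such bounds after truncating a polynomial tail loses a power of $n$. We are not aware of an earlier parametric bound, or of a matching lower bound, for polynomial divergences under moment conditions.

Several of our tools are borrowed:

- linearization of the dual problem [St, GNS];
- the Efron–Stein argument [dBL, GNS];
- smoothing of the cost combined with the metric entropy of concave functions [Ch, MaN, GH];
- Minty's change of variables, used for regularized transport in [CPT];
- the paired lattice of [LOW], which we place in the tail, and moment matching [LNS, CL].

The main new steps are the tail bound for the optimal density in Lemma 3.3 and the rerouting of sampling noise in Lemma 4.3.

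### 1.2. Notation

We write $(f\oplus g)(x,y)=f(x)+g(y)$, $W_p$ for the Wasserstein distance, and $e_1,\dots,e_d$ for the standard basis. A *Rademacher sum* is a linear combination of independent uniform signs. It is subgaussian, with variance proxy equal to its variance. Constants $C$ may depend on $d$, $\varepsilon$, $\varphi$ and the parameters in the assumptions below. They never depend on sample sizes, scales or marginals.

## 2. Main Results

Our hypotheses concern the tails, the cost and the divergence. Fix $p\ge1$ and $A\ge1$.

**Assumption 2.1.** For some $q>p$ and all $r>0$, we have $\mu(|x|>r)\le Ar^{-q}$ and $\nu(|y|>r)\le Ar^{-q}$.

Let $\mathcal T_q$ be the class of such pairs $(\mu,\nu)$. Let $\mathcal M_q\subseteq\mathcal T_q$ consist of the pairs whose $q$-th moments are at most $A$.

**Assumption 2.2.** The cost is $c(x,y)=H(x-y)$, where $H\ge0$ is radial and $H(0)=0$. There are $\sigma\in[1,2]$ and $C_p$ such that, for $R\ge1$ and $|z|,|z'|\le R$,

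$$|H(z+z')-H(z)|\le C_pR^{p-1}|z'|,\qquad |H(z+z')+H(z-z')-2H(z)|\le C_pR^{p-\sigma}|z'|^\sigma .$$

Every cost admitted in [HW] satisfies this with $\sigma=1$. For the *power cost* $|x-y|^p$ it holds with $\sigma=p\wedge2$, and we always use that value.

**Assumption 2.3.** The function $\varphi:[0,\infty)\to\mathbb R$ is continuous and strictly convex, with $\varphi(1)=0$ and $\varphi(t)/t\to\infty$.

For a class $\mathcal P$ of pairs, define the worst-case error of the empirical cost and the minimax risk by

$$\mathcal E_n(\mathcal P):=\sup_{\mathcal P}\mathbb E|\mathcal C_\varepsilon(\mu_n,\nu_n)-\mathcal C_\varepsilon(\mu,\nu)|,\qquad \mathcal R_n(\mathcal P):=\inf_{\widehat{\mathcal C}}\sup_{\mathcal P}\mathbb E|\widehat{\mathcal C}-\mathcal C_\varepsilon(\mu,\nu)|.$$

The infimum runs over all estimators based on the two samples.

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3, consider the following statements.*

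1. $\liminf_{t\to\infty}\varphi(t)/t^{3/2}>0$.
2. $\mathcal E_n(\mathcal M_{2p})=O(n^{-1/2})$.
3. $\mathcal R_n(\mathcal M_{2p})=O(n^{-1/2})$.

*Then (1) implies (2), with a constant that does not depend on $d$. For the power cost and $d>2(p\wedge2)$, all three statements are equivalent.*

For the second theorem, let $\alpha>1$ and put $k:=d/\sigma$ and $\kappa:=\min\{1,(\alpha-1)q/p\}$. Define

$$\theta:=\min\Big\{\frac12,\ \ 1-\frac pq,\ \ \kappa\Big(1-\frac pq\Big)+(1-\kappa)\frac{q}{q+pk}\Big\}.\tag{2.1}$$

By Lemma 6.1, $\theta=1/2$ exactly when $q\ge q_*$, where

$$q_*:=\begin{cases}\dfrac{(2\alpha-1)\,pk}{1+2(\alpha-1)(k-1)}&\text{if }\alpha<3/2\text{ and }k>2,\\[2mm] 2p&\text{otherwise.}\end{cases}\tag{2.2}$$

Call $q$ *exceptional* if $q\le q_*$ and one of the equalities $q=q_*$, $(\alpha-1)q=p$, $p/q+1/k=1$ holds. There are at most three such values.

**Theorem 2.5.** *Let Assumption 2.2 hold, let $\varphi(t)=(t^\alpha-1)/\alpha$ with $\alpha>1$, and let $q>p$.*

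*(a) If $q$ is not exceptional, then $\mathcal E_n(\mathcal T_q)\le Cn^{-\theta}$ for all $n$. If $q$ is exceptional, this holds with any smaller exponent in place of $\theta$.*

*(b) For the power cost and all large $n$,*

$$\mathcal E_n(\mathcal M_q)\ge C^{-1}n^{-\theta},\qquad \mathcal R_n(\mathcal M_q)\ge(\log n)^{-C}\,n^{-\theta}.$$

The lower bounds come from atoms of mass $1/n$ in the tail. Matching such atoms one to one requires a density of size $n$, so the penalty is about $\varphi(n)/n$ per unit mass. If a wrong match costs more than that, regularization does not smooth out the sampling error. Under $2p$ moments a wrong match can cost $\sqrt n$, which explains the exponent $3/2$.

For the upper bounds we delete a random half of a sample and measure how much the cost rises. When $(\alpha-1)q>p$, linearization suffices. Otherwise, distant points can send their mass to very small subsets of the bulk, and linearization charges the resulting noise at first order. We move this noise along the optimal plan, at second-order cost, until it crosses a pair whose density is typical for the receiving point. Chaining then controls what remains.

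**Remark 2.6.** Unlike [HW, GNS, LOW], we do not track the dependence on $\varepsilon$. At exceptional values of $q$, Theorem 2.5 determines the exponent but not possible logarithmic factors.

**Structure of the article.** Section 3 contains estimates for potentials and densities. Section 4 bounds the bias, and Section 5 states the lower bound. Section 6 combines them to prove the theorems. Proofs of the auxiliary results are in Section 7.

### 2.1. Examples and discussion of Theorems 2.4 and 2.5

**Example 2.7 (Quadratic regularization).** For $\alpha=2$, and indeed for every $\alpha\ge3/2$, the error (1.1) is $O(n^{-1/2})$ as soon as both marginals have $2p$ moments. This holds for every cost in [HW]. At fixed $\varepsilon$, the exponential tails, the logarithms and the covering numbers in their theorem can therefore all be dropped.

**Example 2.8 (Below the threshold).** Take $c(x,y)=|x-y|^2$, $d>4$ and $\alpha=5/4$. Then $q_*=6d/(d+2)$. With four moments,

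$$\mathcal E_n(\mathcal M_4)\asymp n^{-\frac14-\frac2{d+4}}.$$

The rate depends on the dimension, although the empirical cost has variance $O(1/n)$ by Lemma 3.1.

For $1<\alpha<3/2$, the threshold $q_*$ increases to $p(2\alpha-1)/(2\alpha-2)$ as $d\to\infty$. So a fixed number of moments works in all dimensions. This property can also be characterized.

**Corollary 2.9.** *Take the power cost and let Assumption 2.3 hold. There is a finite $q$ such that $\mathcal R_n(\mathcal M_q)=O(n^{-1/2})$ in every dimension if and only if*

$$\liminf_{t\to\infty}\frac{\log\varphi(t)}{\log t}>1.$$

*The same is true with $\mathcal E_n$ in place of $\mathcal R_n$.*

## 3. Preliminary results

In Sections 3 and 4 we divide the cost by $\varepsilon$ and write $\mathcal C=\mathcal C_1$. Assumptions 2.2 and 2.3 are in force. We set

$$s:=q/p,\qquad B_j:=\{x:|x|^p\le2^j\},\qquad m_j:=2^{-js}\qquad(j=0,1,\dots).$$

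### 3.1. Basics

Assumption 2.2 gives $0\le c(x,y)\le C(1+|x|^p+|y|^p)$.

We use the stability theorem of Eckstein and Nutz [EN, Theorem 3.7]. Suppose that $|\int c\,d(\pi-\pi')|\le LW_p(\pi,\pi')$ for all couplings $\pi$ of $(P,Q)$ and $\pi'$ of $(P',Q')$. Then

$$|\mathcal C(P,Q)-\mathcal C(P',Q')|\le L\big(W_p(P,P')^p+W_p(Q,Q')^p\big)^{1/p}.$$

By Hölder's inequality we may take $L=C(1+M)^{(p-1)/p}$, where $M$ is the largest $p$-th moment of the four measures.

This has two consequences. First, $\mathbb E\,\mathcal C(\mu_n,\nu_n)\to\mathcal C(\mu,\nu)$. Second, it suffices to prove our upper bounds for finitely supported $\mu,\nu$. Indeed, the identity can be approximated in $L^p$ by maps that take finitely many values and do not increase $|x|$, and such maps preserve $\mathcal T_q$ and $\mathcal M_q$. We make this reduction, so that no measurability issues arise.

**Lemma 3.1 (Fluctuations).** *On $\mathcal M_{2p}$ we have $\operatorname{Var}\mathcal C(\mu_n,\nu_n)\le C/n$. On $\mathcal T_q$ we have*

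$$\mathbb E|\mathcal C(\mu_n,\nu_n)-\mathbb E\,\mathcal C(\mu_n,\nu_n)|\le C(n^{-1/2}+n^{1/s-1}),$$

*with an extra factor $\sqrt{\log(2n)}$ if $s=2$. The constants do not depend on $d$.*

### 3.2. Dual potentials

Let $\psi(\xi):=\sup_{t\ge0}\{t\xi-\varphi(t)\}$, and let $\varphi'$ denote the right derivative. Then $\psi\in C^1$, and for $t>0$,

$$\psi'(\xi)>t\iff\xi>\varphi'(t).\tag{3.1}$$

Let $P,Q$ be finitely supported. Finite-dimensional convex duality gives

$$\mathcal C(P,Q)=\max_{f,g}\Phi_{P,Q}(f,g),\qquad\Phi_{P,Q}(f,g):=\int f\,dP+\int g\,dQ-\iint\psi(f\oplus g-c)\,dP\,dQ.$$

For a maximizer $(f,g)$, put

$$\xi:=f\oplus g-c,\qquad w:=\psi'(\xi),\qquad\pi:=w\cdot(P\otimes Q).$$

Then $\pi$ is the optimal plan, so $\int w(x,\cdot)\,dQ=\int w(\cdot,y)\,dP=1$. Pointwise statements about $f,g,\xi,w$ refer to the supports of $P$ and $Q$.

Set $\tau_j:=P(B_j^c)+Q(B_j^c)$. If $P,Q$ are empirical measures, of any sizes, of a pair in $\mathcal T_q$, then $\mathbb E\tau_j\le2Am_j$.

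**Lemma 3.2.** *There is a constant $C_0$, independent of $d$, and a choice of $(f,g)$ such that the following holds whenever $\tau_j\le1/4$.*

*(a) We have $\xi\le C_02^j$ on $B_j\times B_j$, and $f,g\le C_02^j$ on $B_j$.*

*(b) Both $P(B_j\cap\{f\ge-C_02^j\})$ and $Q(B_j\cap\{g\ge-C_02^j\})$ are at least $1-2\tau_j$.*

We always make this choice. It follows that for every $j$,

$$Q(|g|>C_02^j)\le4\tau_j,\qquad\pi(\xi>C_02^j)\le4\tau_j.\tag{3.2}$$

### 3.3. Polynomial divergences

In this subsection $\varphi(t)=(t^\alpha-1)/\alpha$, and $a:=\alpha-1$ satisfies $0<as<1$. Thus $\varphi'(t)=t^a$, and $\psi'(\xi)=\xi_+^{1/a}$ is convex. We allow $k$ to be any number with $k\ge d/\sigma$, and set

$$u:=\frac{s(1+ak)}{s+k}\in(as,1),\qquad\text{so that}\qquad k\Big(\frac us-a\Big)=1-u.\tag{3.3}$$

**Lemma 3.3 (Tail of the density).** *For all $j\ge0$ and $t\ge1$,*

$$\pi(w>t)\le\tau_j+Ct^{-1}(1+2^jt^{-a})^k.$$

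*In particular, for empirical measures of a pair in $\mathcal T_q$,*

$$\mathbb E\,\pi(w>t)\le Ct^{-u}.\tag{3.4}$$

**Lemma 3.4 (Truncated potentials).** *There are classes $\mathcal G_j$ of functions on $\mathbb R^d$, not depending on $P,Q$, with the following properties.*

*(a) Functions in $\mathcal G_j$ are bounded by $C2^j$. For each $\eta>0$, the class is covered by $\exp(C(1+2^j/\eta)^k)$ balls of radius $\eta$ in the supremum norm.*

*(b) There are $g_j\in\mathcal G_j$, equal to $g$ on the support of $Q$ for large $j$, such that*

$$\int\min\{1,t^{-a}|g_j-g|\}\,dQ\le4\tau_j+2\pi(w>t)\qquad(t\ge1).$$

*The same holds for $f$ and $P$.*

## 4. Bounding $\mathbb E\,\mathcal C(\mu_n,\nu_n)-\mathcal C(\mu,\nu)$

For $\mathcal P=\mathcal T_q$ or $\mathcal M_q$, define

$$\mathcal B_n(\mathcal P):=\sup_{\mathcal P}\sup_{n'\ge1}\ \mathbb E\big[\mathcal C(\mu_n,\nu_{n'})-\mathcal C(\mu_{2n},\nu_{n'})\big].$$

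Inserting the population potentials into the empirical dual problem shows that the bias is nonnegative. The cost and the classes are symmetric, so we may double the two sample sizes in turn. This gives

$$0\le\mathbb E\,\mathcal C(\mu_n,\nu_n)-\mathcal C(\mu,\nu)\le2\sum_{l\ge0}\mathcal B_{2^ln}(\mathcal P).\tag{4.1}$$

### 4.1. Halving the sample

Let $P=\mu_{2n}$, viewed as the uniform measure on the labels $\mathcal X=\{1,\dots,2n\}$. Let $Q=\nu_{n'}$, with support $\mathcal Y$. The objects $f,g,\xi,w,\pi$ refer to $(P,Q)$. Note that $w\le2n$.

Let $\chi(1),\dots,\chi(n)$ be uniform signs, independent of each other and of the samples. Put $\chi(n+i):=-\chi(i)$ and $P':=(1+\chi)P$. Then $(P',Q)$ has the law of $(\mu_n,\nu_{n'})$. Denote its potentials by $(\hat f,\hat g)$, and set

$$F:=\hat f-f,\qquad G:=\hat g-g,\qquad V(y):=\int\chi(x)w(x,y)\,P(dx),$$

$$\beta:=\psi(\xi+F\oplus G)-\psi(\xi)-w\,(F\oplus G)\ \ge0.$$

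For a fixed function $\phi$ on $\mathcal X$, the integral $\int\phi\chi\,dP$ is a Rademacher sum with variance

$$\frac1{4n^2}\sum_{i\le n}\big(\phi(i)-\phi(n+i)\big)^2\le\frac1n\|\phi\|_{L^2(P)}^2.\tag{4.2}$$

**Lemma 4.1.** *We have*

$$\mathbb E[\mathcal C(P',Q)-\mathcal C(P,Q)]=-\mathbb E\int GV\,dQ-\mathbb E\iint\beta\,dP'\,dQ.$$

For rapidly growing $\varphi$ we can discard $\beta$.

**Proposition 4.2.** *Suppose that $\liminf_{t\to\infty}\varphi(t)/t^{1+a}>0$ for some $a>0$. Then, with constants independent of $d$:*

*(a) if $a=1/2$, then $\mathcal B_n(\mathcal M_{2p})\le Cn^{-1/2}$;*

*(b) if $as>1$ and $s\ne2$, then $\mathcal B_n(\mathcal T_q)\le C(n^{-1/2}+n^{1/s-1})$.*

### 4.2. Rerouting the noise

We return to the setting of Section 3.3, with $(\mu,\nu)\in\mathcal T_q$. The next lemma uses $\beta$ to replace $V$ by a function $Z$ such that $nZ^2$ obeys the same tail bound as $w$. Let $\lambda:=P+Q$ on the disjoint union $\mathcal X\sqcup\mathcal Y$.

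**Lemma 4.3.** *There are a $\sigma$-field $\mathcal F$ containing the samples, an $\mathcal F$-measurable set $S\subseteq\{\chi=1\}$, and a random function $Z$ vanishing outside $S\sqcup\mathcal Y$, with the following properties.*

*(a) $\displaystyle\mathbb E[\mathcal C(P',Q)-\mathcal C(P,Q)]\le2\,\mathbb E\Big[\int_S\hat fZ\,dP-\int\hat gZ\,dQ\Big]+Cn^{a-u}$.*

*(b) If $\phi$ is $\mathcal F$-measurable, then conditionally on $\mathcal F$, $\int\phi Z\,d\lambda$ is a Rademacher sum with variance at most $\frac4n\int_{S\sqcup\mathcal Y}\phi^2\,d\lambda$.*

*(c) We have $|Z|\le2$, and $\mathbb E\,\lambda(nZ^2>t)\le Ct^{-u}$ for $t\ge1$.*

Combining this with Lemma 3.4 yields the bound we need.

**Proposition 4.4.** *In the setting of Section 3.3, let $k>2$, $u-a\ne1/2$ and $1/s+1/k\ne1$. Then*

$$\mathcal B_n(\mathcal T_q)\le C\big(n^{-1/2}+n^{a-u}+n^{1/s-1}\big).$$

## 5. Bounding $\mathcal E_n$ and $\mathcal R_n$ from below

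The following estimate holds for every divergence and depends on its growth only through the value $\varphi(n)$.

**Proposition 5.1.** *Take the power cost with $d\ge2$ and $k=d/(p\wedge2)$. Let $q>p$ and let Assumption 2.3 hold. There is a constant $C_1$ with the following property. Let $N$ be the $d$-th power of an integer, with $C_1\le N\le n/4$, and put*

$$m:=2N/n,\qquad\Delta:=m^{-p/q}N^{-1/k},\qquad\Gamma_n:=1+|\varphi(n)|/n.$$

*Then*

$$\mathcal E_n(\mathcal M_q)\ge m\Big(\frac{\Delta}{C_1}-C_1\Gamma_n\Big),\qquad\mathcal R_n(\mathcal M_q)\ge m\Big(\frac{\Delta}{C_1\log N}-C_1\Gamma_n\Big).$$

## 6. Proof of Theorems 2.4 and 2.5

Write $a=\alpha-1$ and $\theta_0:=\min\{1/2,1-1/s\}$. Let $\theta_1$ be the third entry in (2.1), so that $\theta=\theta_0\wedge\theta_1$.

**Lemma 6.1.**

*(a) If $as\ge1$, then $\theta_1=1-1/s$. If $as<1$, then $\theta_1=u-a$.*

*(b) If $k\le2$, then $\theta_1\ge\theta_0$. The inequality is strict if moreover $as<1$ and $s\ne2$.*

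*(c) We have $\theta=1/2$ if and only if $q\ge q_*$. If $k>2$, $as<1$ and $u-a=1/2$, then $q=q_*$.*

**Proof of Theorem 2.4.** Proposition 4.2(a), (4.1) and Lemma 3.1 show that (1) implies (2). Clearly (2) implies (3).

Now take the power cost with $k>2$, and suppose that (1) fails. As $\varphi$ is eventually positive and increasing, $\Gamma_n=o(\sqrt n)$ along a sequence of integers. Apply Proposition 5.1 along this sequence, with $q=2p$ and $N$ fixed. It gives

$$\limsup_{n\to\infty}\sqrt n\,\mathcal R_n(\mathcal M_{2p})\ge\frac{N^{1/2-1/k}}{C_1\log N}.$$

The right-hand side is unbounded in $N$, so (3) fails. ∎

**Proof of Theorem 2.5.**

*Step 1: upper bound for generic $q$.* Assume that $q\ne q_*$, $as\ne1$ and $1/s+1/k\ne1$. If $s=2$, then $q<q_*$ and $\theta<1/2$. Hence Lemma 3.1 bounds the fluctuations by $Cn^{-\theta}$ in all cases. By (4.1), it remains to show that $\mathcal B_n(\mathcal T_q)\le Cn^{-\theta}$.

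- If $as>1$, then $s\ne2$, since otherwise $q=2p=q_*$. Proposition 4.2(b) applies.
- If $as<1$ and $k>2$, then Proposition 4.4 applies by Lemma 6.1(c).
- If $as<1$ and $k\le2$, then $s\ne2$. Apply Proposition 4.4 with a number slightly larger than $2$ in place of $k$. By Lemma 6.1(b) and continuity, this number can be chosen so that $u-a>\theta_0$ and the two excluded equalities fail.

*Step 2: the remaining $q$.* We have $\mathcal T_q\subseteq\mathcal T_{q'}$ for $q'<q$. The exponent $\theta$ is continuous in $q$ and equals $1/2$ on $[q_*,\infty)$. Applying Step 1 to a generic $q'$ slightly below $q$ completes the proof of (a).

*Step 3: lower bounds.* For $\nu=\delta_0$ we have $\mathcal C_\varepsilon(\mu,\nu)=\int|x|^p\,d\mu$. Apply Le Cam's two-point method twice:

- to the laws on $\{0,e_1\}$ that give $e_1$ mass $\frac12$ and $\frac12+\frac1{4\sqrt n}$;
- to $\delta_0$ and $(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{n^{1/q}e_1}$.

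This yields $\mathcal E_n(\mathcal M_q)\ge\mathcal R_n(\mathcal M_q)\ge C^{-1}n^{-\theta_0}$.

If $\theta<\theta_0$, then $as<1$, $k>2$ and $\theta=u-a$ by Lemma 6.1. Also $\Gamma_n\le Cn^a$. Given $1\le L\le(\log n)^2$, let $N$ in Proposition 5.1 be the largest $d$-th power for which $\Delta\ge Ln^a$. By (3.3),

$$N\asymp n^{1-u}L^{-sk/(s+k)},\qquad m\asymp n^{-u}L^{-sk/(s+k)}.$$

Since $0<u<1$, this $N$ is admissible for large $n$. Taking $L$ to be a large constant gives the bound for $\mathcal E_n$. Taking $L=(\log n)^2$ gives the bound for $\mathcal R_n$. ∎

**Proof of Corollary 2.9.** If the lower limit exceeds $1$, then Proposition 4.2(b) applies for some $a>0$. Together with (4.1) and Lemma 3.1, it shows that any $q>p\max\{2,1/a\}$ works.

Otherwise, for every $a>0$ we have $\Gamma_n\le Cn^a$ along a subsequence. Given $q$, which we may increase to exceed $2p$, choose $d$ with $pk>q$. For small $a$ we then have $as<1$ and $u-a<1/2$. Step 3 above, applied along the subsequence, shows that $\sqrt n\,\mathcal R_n(\mathcal M_q)$ is unbounded. ∎

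## 7. Proof of auxiliary results

### 7.1. Remaining proofs from Section 3

We repeatedly use the identity

$$\xi(x,y)+\xi(x',y')-\xi(x,y')-\xi(x',y)=c(x,y')+c(x',y)-c(x,y)-c(x',y').\tag{7.1}$$

**Proof of Lemma 3.1.** We have

$$\mathcal C(\mu_n,\nu_n)=\min_\gamma\ \sum_{i,l}\gamma_{il}\,c(X_i,Y_l)+\frac1{n^2}\sum_{i,l}\varphi(n^2\gamma_{il}),$$

where $\gamma\ge0$ has row and column sums $1/n$. By Jensen's inequality, this remains true when points are repeated.

Let $\gamma$ be optimal. Replacing $X_i$ by an independent copy $X_i'$ increases the minimum by at most $\sum_l\gamma_{il}c(X_i',Y_l)$. The square of this quantity is at most

$$\frac Cn\sum_l\gamma_{il}\big(1+|X_i'|^{2p}+|Y_l|^{2p}\big).$$

Sum over $i$ and argue in the same way for the $Y_l$. The one-sided form of the Efron–Stein inequality gives

$$\operatorname{Var}\mathcal C(\mu_n,\nu_n)\le\frac Cn\big(1+\mathbb E|X_1|^{2p}+\mathbb E|Y_1|^{2p}\big).$$

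For a pair in $\mathcal T_q$, move every point of norm greater than $R=n^{1/q}$ to the origin. This changes $c(x,y)$ by at most $C(|x|^p1_{|x|>R}+|y|^p1_{|y|>R})$. Hence it changes the minimum by at most $CR^{p-q}=Cn^{1/s-1}$ in $L^1$.

The truncated variables have $2p$-th moments at most $C$, $C\log(2n)$ or $Cn^{2/s-1}$, according as $s>2$, $s=2$ or $s<2$. Apply the variance bound to them. ∎

**Proof of Lemma 3.2.** Let $\tau_j\le1/4$ and $x,y\in B_j$. Draw $(x',y')$ from $\pi$. Each of the events

$$w(x',y')\le1/8,\qquad w(x,y')>8,\qquad w(x',y)>8$$

has probability at most $1/8$. So some $(x',y')\in B_j\times B_j$ avoids all three. By (3.1) and (7.1),

$$\xi(x,y)\le2\varphi'(8)-\varphi'(1/8)+C2^j\le C2^j.$$

Let $j_0$ be the first index with $\tau_{j_0}\le1/4$. Since $\pi(w\le1/2)\le1/2$, there are $x_0,y_0\in B_{j_0}$ with $w(x_0,y_0)>1/2$. Thus $|\xi(x_0,y_0)|\le C2^{j_0}$. Normalize so that $g(y_0)=0$, which gives $|f(x_0)|\le C2^{j_0}$. The bound on $\xi$ at $(x,y_0)$ and $(x_0,y)$ now completes (a).

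If $x\in B_j$ and $\int_{B_j}w(x,\cdot)\,dQ>1/2$, then $w(x,y)>1/2$ for some $y\in B_j$. Hence $f(x)\ge\varphi'(1/2)-g(y)\ge-C2^j$. By Markov's inequality, the remaining $x$ have mass at most $P(B_j^c)+2Q(B_j^c)$. The argument for $g$ is the same. ∎

**Smoothing the cost.** The next two proofs share a construction. Let $R=2^{j/p}$, $0<\delta\le2^j$ and $r=R(2^{-j}\delta)^{1/\sigma}$. Convolve $H$ with a smooth even mollifier of radius $r$ to obtain $\tilde H$, and put $\tilde c(x,y)=\tilde H(x-y)$.

The Hessian of the mollifier is even and has integral zero. So both $\tilde H-H$ and $\nabla^2\tilde H$ are integrals of second differences of $H$. On $B_j\times B_j$, Assumption 2.2 gives

$$|\tilde c-c|\le C\delta,\qquad\|\nabla_y^2\tilde c\|\le\Lambda,\qquad|\nabla_y\tilde c|\le\Lambda R,\qquad\text{where }\ \frac{\Lambda R^2}{\delta}=C\Big(\frac{2^j}\delta\Big)^{2/\sigma}.\tag{7.2}$$

The gradient bound uses $\Lambda R^2\ge C2^j$, which holds because $\sigma\le2$.

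**Proof of Lemma 3.3.**

*Step 1: a partition.* Let $\zeta(x,y):=\nabla_y\tilde c(x,y)-2\Lambda y$. Write $\zeta,\zeta'$ for its values at two points $(x,y),(x',y')$ of $B_j\times B_j$. Taylor's theorem gives

$$\tilde c(x,y')+\tilde c(x',y)-\tilde c(x,y)-\tilde c(x',y')\le\langle\zeta-\zeta',y'-y\rangle-\Lambda|y-y'|^2\le\frac{|\zeta-\zeta'|^2}{4\Lambda}.$$

The range of $\zeta$ lies in a ball of radius $3\Lambda R$. Cut this ball into $C(2^j/\delta)^{d/\sigma}$ sets of diameter $\sqrt{\Lambda\delta}$, and take their preimages.

After adjusting $\delta$ by a constant factor, we obtain the following for every $\delta>0$. The set $B_j\times B_j$ splits into $K\le C(1+2^j/\delta)^k$ cells, and (7.1) is at most $\delta$ for any two pairs in the same cell.

*Step 2: counting.* Fix $t\ge1/2$ and take $\delta=(2^a-1)t^a$. For $r\ge t$, let $U=\{w>2r\}\cap(B_j\times B_j)$ and $|U|=(P\otimes Q)(U)$. If $(x,y),(x',y')\in U$ share a cell, then

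$$\xi(x,y')+\xi(x',y)>2(2r)^a-\delta\ge2r^a.$$

So $w(x,y')>r$ or $w(x',y)>r$.

In the first case, given $(x,y)$, the point $y'$ lies in a set of $Q$-mass at most $1/r$. Given $y'$, the point $x'$ lies in a set of $P$-mass at most $1/r$. The second case is symmetric.

By Cauchy–Schwarz, the quadruples that share a cell have mass at least $|U|^2/K$. Hence $|U|^2/K\le2|U|/r^2$, and

$$\pi\big(\{2r<w\le4r\}\cap(B_j\times B_j)\big)\le4r|U|\le8K/r.$$

Summing over $r=t,2t,4t,\dots$ gives $\pi(w>2t)\le\tau_j+16K/t$, which is the first claim. For (3.4), choose $2^j\asymp t^{u/s}$ and use (3.3). ∎

**Proof of Lemma 3.4.** Set $g_j=0$ if $\tau_j>1/4$. Otherwise set $g_j=0$ outside $B_j$, and for every $y\in B_j$ let $g_j(y)$ be the unique solution of

$$\int_{B_j}\psi'\big(f(x)+g_j(y)-c(x,y)\big)\,P(dx)=1.\tag{7.3}$$

Let $\mathcal G_j$ consist of all functions obtained in this way as $P$ and $Q$ vary.

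*Step 1: proof of (a).* The integrand in (7.3) is at least $1$ at some $x\in B_j$. So $g_j(y)\ge-C2^j$ by Lemma 3.2(a). By Lemma 3.2(b), the integrand is at most $2$ at some $x\in B_j$ with $f(x)\ge-C_02^j$. So $g_j(y)\le C2^j$.

Define $\tilde g_j$ by (7.3) with $\tilde c$ in place of $c$. By monotonicity of $\psi'$ and (7.2), we have $|\tilde g_j-g_j|\le C\delta$, and $\tilde g_j$ is $\Lambda R$-Lipschitz on $B_j$. The function $\tilde g_j(y)-\Lambda|y|^2/2$ has hypograph

$$\Big\{(y,t)\in B_j\times\mathbb R:\ \int_{B_j}\psi'\big(f(x)+t+\tfrac\Lambda2|y|^2-\tilde c(x,y)\big)\,P(dx)\le1\Big\}.$$

This set is convex, because $\psi'$ is convex and nondecreasing. So the function is concave.

We now use Bronshtein's theorem [Br]. On a ball of radius $R$, the concave $\ell$-Lipschitz functions bounded by $\ell R$ have metric entropy at most $C(\ell R/\delta)^{d/2}$ in the supremum norm, for $\delta\le\ell R$. With $\ell=C\Lambda R$, this bound is $C(2^j/\delta)^{d/\sigma}$. This proves (a).

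*Step 2: proof of (b).* Clearly $g_j=g$ on the support of $Q$ when $\tau_j=0$. The inequality is trivial if $\tau_j>1/4$.

Otherwise, let $y\in B_j$ lie in the support of $Q$. Then $g_j(y)\ge g(y)$. Put

$$\omega(y):=\int w(x,y)\,1_{\{x\notin B_j\text{ or }w(x,y)>t\}}\,P(dx).$$

Since $\psi'$ is convex and $\psi''(\xi)=w^{1-a}/a\ge t^{-a}w1_{w\le t}$, we get

$$\omega(y)\ge\int_{B_j^c}w\,dP=\int_{B_j}\big[\psi'(\xi+g_j-g)-\psi'(\xi)\big]\,dP\ge t^{-a}(g_j-g)(y)\,(1-\omega(y)).$$

Hence $\min\{1,t^{-a}|g_j-g|\}\le2\omega$ on $B_j$. Integrating against $Q$ gives the claim. The proof for $f$ is symmetric. ∎

### 7.2. Remaining proofs from Section 4

**Proof of Lemma 4.1.** The marginals of $w\cdot(P'\otimes Q)$ are $P'$ and $(1+V)Q$. Therefore

$$\mathcal C(P',Q)=\Phi_{P',Q}(\hat f,\hat g)=\Phi_{P',Q}(f,g)-\int GV\,dQ-\iint\beta\,dP'\,dQ.$$

The average of $\Phi_{P',Q}(f,g)$ over the signs is $\Phi_{P,Q}(f,g)=\mathcal C(P,Q)$. ∎

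**Proof of Proposition 4.2.** We have $\beta\ge0$ and $\mathbb E\int gV\,dQ=0$. By Lemma 4.1, it suffices to bound $\mathbb E\int|\hat gV|\,dQ$.

For large $t$ we have $\varphi'(t)\ge\varphi(t)/t\ge t^a/C$. So (3.1) gives $w\le C(1+\xi_+)^{1/a}$. By (4.2) and (3.2),

$$n\,\mathbb E\int V^2\,dQ\le\mathbb E\int w\,d\pi\le C\Big(1+\sum_j2^{j/a}\,\mathbb E\tau_j\Big).$$

The right-hand side is bounded in both cases of the proposition.

In case (a), (3.2) for $(P',Q)$ gives $\mathbb E\int\hat g^2\,dQ\le C(1+\sum_j4^j\mathbb E\tau_j)\le C$. The claim follows from Cauchy–Schwarz.

In case (b), use $|V|\le1$ and $\mathbb E\,Q(|\hat g|>C_02^j)\le Cm_j$. These give

$$\mathbb E\int|\hat gV|\,dQ\le C\sum_j2^j\min\{m_j,\sqrt{m_j/n}\}\le C(n^{-1/2}+n^{1/s-1}).\qquad∎$$

**Proof of Lemma 4.3.** Since $w\le2n$ and $u<1$, (3.4) gives

$$\mathbb E\iint w^2\,dP\,dQ=\mathbb E\int w\,d\pi\le Cn^{1-u}.\tag{7.4}$$

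*Step 1: decoupling.* Select each pair $\{i,n+i\}$ with probability $1/2$, independently of each other and of everything else. Let $\chi_*$ equal $\chi$ on the selected pairs and $0$ on the rest of $\mathcal X\sqcup\mathcal Y$. Put $V_*(y):=\int\chi_*w(\cdot,y)\,dP$. Averaging over the selection shows that

$$\mathbb E\int GV\,dQ=2\,\mathbb E\int GV_*\,dQ.\tag{7.5}$$

Let $S$ consist of the points with $\chi=1$ in unselected pairs. Let $\mathcal F$ be generated by the samples, the selection, and the signs of the unselected pairs.

Put $\rho(y):=\int_Sw(\cdot,y)\,dP$ for $y\in\mathcal Y$, and $\rho:=1$ on $S$. Given the samples, $\rho(y)$ is a sum of $n$ independent terms. It has mean $1/4$ and variance at most $\frac1{8n}\int w(\cdot,y)^2\,dP$. By Chebyshev's inequality and (7.4),

$$\mathbb E\,Q(\rho<1/8)\le Cn^{-u}.\tag{7.6}$$

*Step 2: two operators.* Extend $w$ to a symmetric kernel on $\mathcal X\sqcup\mathcal Y$ that vanishes when both arguments lie on the same side. Then $\int w(z,\cdot)\,d\lambda=1$ for every $z$.

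For $z\in S\sqcup\mathcal Y$ with $\rho(z)\ge1/8$, let $T(z)$ be the least $t\ge1$ such that

$$\int w(z,\cdot)\,1_{w(z,\cdot)>t}\,d\lambda\le\frac1{256}.$$

If $\rho(z)<1/8$, put $T(z)=2n$. In all cases $T\le2n$. Markov's inequality, (3.4) and (7.6) give

$$\mathbb E\,\lambda(T>t)\le Ct^{-u}\qquad(t\ge1).\tag{7.7}$$

Define $\mathcal F$-measurable integral operators on $L^2(\lambda)$ by the kernels

$$\mathsf U(z,z'):=\rho(z)^{-1}w(z,z')\,1_{w(z,z')>T(z)},\qquad\mathsf L(z,z'):=w(z,z')\,1_{w(z,z')\le T(z)}.$$

Both kernels are zero for $z\in\mathcal X\setminus S$, and $\mathsf U(z,\cdot)=0$ if $\rho(z)<1/8$.

The row integrals of $\mathsf U$ are at most $1/32$, and its column integrals are at most $8$. Schur's test gives $\|\mathsf U\|\le1/2$, and likewise $\|\mathsf L\|\le1$. Set

$$v:=\sum_{l\ge1}\mathsf U^l\chi_*,\qquad Z:=\mathsf L(\chi_*+v)=\mathsf L(1-\mathsf U)^{-1}\chi_*.$$

Then $|v|\le1/31$ and $|Z|\le2$, and both functions vanish on $\mathcal X\setminus S$.

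*Step 3: proof of (b) and (c).* Conditionally on $\mathcal F$, the bound (4.2) also holds with $\chi_*$ in place of $\chi$. Since $\|(1-\mathsf U)^{-1}\|\le2$, taking adjoints proves (b). In the same way,

$$\mathbb E[Z(z)^2\mid\mathcal F]\le\frac4n\int\mathsf L(z,\cdot)^2\,d\lambda\le\frac{4T(z)}n.$$

By (7.7) and $u<1$, it follows that

$$\mathbb E\,\lambda(nZ^2>t)\le\mathbb E\int_{S\sqcup\mathcal Y}\min\{1,4T/t\}\,d\lambda\le Ct^{-u}.$$

This proves (c). For the next step, note that (4.2) and (7.4) also give

$$\mathbb E\|v\|^2_{L^2(\lambda)}\le4\,\mathbb E\|\mathsf U\chi_*\|^2_{L^2(\lambda)}\le Cn^{-u}.\tag{7.8}$$

*Step 4: proof of (a).* Since $v=\mathsf U(\chi_*+v)$, every $z\in S\sqcup\mathcal Y$ satisfies

$$\rho(z)v(z)+Z(z)=\int w(z,\cdot)(\chi_*+v)\,d\lambda.$$

With $b(x,y):=v(y)-v(x)$, this reads

$$\int wb\,dQ=Z\quad\text{on }S,\qquad\int_Swb\,dP=V_*-Z\quad\text{on }\mathcal Y.$$

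Consequently,

$$-\int GV_*\,dQ=\int_SFZ\,dP-\int GZ\,dQ-\iint_{S\times\mathcal Y}(F\oplus G)\,wb\,dP\,dQ.\tag{7.9}$$

Apply the Fenchel–Young inequality to $\xi+F\oplus G$ and $w(1-b)$. We have $\psi(\xi)=\xi w-\varphi(w)$ and $|b|\le1/2$, and $\xi=\varphi'(w)$ wherever $w>0$. Hence

$$-(F\oplus G)\,wb\le\beta+\big[\varphi(w(1-b))-\varphi(w)+\xi wb\big]\le\beta+Cw^{1+a}b^2.$$

Insert this into (7.9), and combine with (7.5) and Lemma 4.1. Since $P'\ge2P|_S$, the terms containing $\beta$ have a nonpositive sum. By (7.8) and $w\le2n$,

$$\mathbb E\iint w^{1+a}b^2\,dP\,dQ\le2(2n)^a\,\mathbb E\|v\|_{L^2(\lambda)}^2\le Cn^{a-u}.$$

Finally, $f$ and $g$ are $\mathcal F$-measurable and $\mathbb E[Z\mid\mathcal F]=0$. So $F,G$ may be replaced by $\hat f,\hat g$ in the expectations of the terms containing $Z$. ∎

**Proof of Proposition 4.4.** By Lemma 4.3(a), we must bound $\mathbb E|\int\hat gZ\,dQ|$ and $\mathbb E|\int_S\hat fZ\,dP|$. We treat the first. The second is handled identically, with $P|_S\le P'$ in place of $Q$.

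*Step 1: layers.* Apply Lemma 3.4 to $(P',Q)$, and put $h_j:=\hat g_j-\hat g_{j-1}$ with $\hat g_{-1}:=0$. Then $\hat g=\sum_jh_j$ on $\mathcal Y$, and $|h_j|\le C2^j$. Define

$$t_j:=m_j^{-1/u},\qquad K_j:=\max\{1,\ m_j(t_j\wedge n)\},\qquad\eta_j:=2^jK_j^{-1/k}.$$

By (3.3), $(2^jt_j^{-a})^k=m_jt_j\ge1$. Hence $t_j^a\le\eta_j\le2^j$, and $\eta_j=t_j^a$ when $t_j\le n$. Lemma 3.4(b) with $t=t_j$, together with (3.4), gives

$$\mathbb E\int\min\{1,|h_j|/\eta_j\}\,dQ\le Cm_j.\tag{7.10}$$

For $j=0$ this is trivial.

If $m_j<1/n$, we simply use $|Z|\le2$ to obtain $\mathbb E\int|h_jZ|\,dQ\le C2^jm_j=Cm_j^{1-1/s}$. In Steps 2 and 3 we assume $m_j\ge1/n$.

*Step 2: chaining.* Let $\phi$ be a random function with values in a deterministic finite set $\mathcal H$. Lemma 4.3(b) and the subgaussian maximal inequality give

$$\mathbb E\max_{h\in\mathcal H}\frac{(\int hZ\,dQ)^2}{\int h^2\,dQ}\le\frac{C\log(2|\mathcal H|)}n,$$

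with $0/0=0$. By Cauchy–Schwarz,

$$\mathbb E\Big|\int\phi Z\,dQ\Big|\le C\Big(\frac{\log(2|\mathcal H|)}n\ \mathbb E\int\phi^2\,dQ\Big)^{1/2}.\tag{7.11}$$

This does not require $\phi$ to be independent of $Z$.

For $\eta\in\{\eta_j,2\eta_j,4\eta_j,\dots\}$, choose $h'$ within distance $\eta$ of $h_j$ from a deterministic net provided by Lemma 3.4(a). Put $h^\eta:=h'1_{|h'|>2\eta}$. This function vanishes wherever $|h_j|\le\eta$, and

$$|h_j-h^\eta|\le3\min\{\eta,|h_j|\}.$$

In particular, $h^\eta=0$ for $\eta\ge C2^j$.

For smaller $\eta$, the increment $h^\eta-h^{2\eta}$ takes at most $\exp(C(2^j/\eta)^k)$ values. By (7.10), its expected squared $L^2(Q)$ norm is at most $C\eta^2m_j$. Sum (7.11) over $\eta$ and use $k>2$ to obtain

$$\mathbb E\Big|\int h^{\eta_j}Z\,dQ\Big|\le C\eta_j\sqrt{m_jK_j/n}=C\cdot\begin{cases}n^{-1/2}\,t_j^{1/2+a-u}&\text{if }t_j\le n,\\ n^{-1/k}\,m_j^{1-1/s-1/k}&\text{if }t_j>n.\end{cases}\tag{7.12}$$

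*Step 3: the remainder.* Put $r_j:=\min\{1,|h_j|/\eta_j\}$. The remainder $h_j-h^{\eta_j}$ contributes at most $3\eta_j\,\mathbb E\int r_j|Z|\,dQ$. If $t_j>n$, this is at most $C\eta_jm_j$, which has the same order as (7.12).

If $t_j\le n$, split the integral over the sets $\{nZ^2\le t_j\}$ and $\{t_i<nZ^2\le t_{i+1}\}$ for $i\ge j$. By (7.10) and Lemma 4.3(c),

$$\eta_j\,\mathbb E\int r_j|Z|\,dQ\le Cn^{-1/2}\,t_j^a\sum_{i\ge j,\ t_i\le4n}t_i^{1/2-u}.$$

Since $a>0$, we have $\sum_{j\le i}t_j^a\le Ct_i^a$.

*Step 4: summation.* Altogether, $\mathbb E|\int\hat gZ\,dQ|$ is at most a constant times

$$n^{-1/2}\sum_{t_j\le4n}t_j^{1/2+a-u}\ +\ n^{-1/k}\sum_{1/n\le m_j<n^{-u}}m_j^{1-1/s-1/k}\ +\ \sum_{m_j<1/n}m_j^{1-1/s}.$$

By hypothesis, each sum is geometric with ratio different from $1$. So each is controlled by the values at the ends of its range. By (3.3), these values have order $n^{-1/2}$, $n^{a-u}$ and $n^{1/s-1}$ at $m_j\asymp1$, $m_j\asymp n^{-u}$ and $m_j\asymp1/n$, respectively. ∎

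### 7.3. Remaining proofs from Sections 5 and 6

**Proof of Proposition 5.1.**

*Step 1: the points.* Write $N=M^d$ and $\sigma=p\wedge2$. We choose a large integer $b$, then a large constant $b'$, and then a small constant $c_1>0$, all depending only on $p$ and $d$.

Let $\mathbb L$ consist of the $N$ pairs of *partners* $\{bz,\,bz+e_2\}$, where $z\in\{1,\dots,M\}^d$. Put $R=c_1m^{-1/q}$. If $p>2$, let $z_0=Re_1$ and $z_1=pR^{p-1}e_1$. If $p\le2$, let $z_0=z_1=0$. For $\ell\in\mathbb L$, define

$$x_\ell:=b'Re_1+\frac R{bM}\ell,\qquad y_\ell:=x_\ell-z_0,$$

$$g_0(y_\ell):=-\frac R{bM}\langle z_1,\ell\rangle,\qquad f_0(x_\ell):=|z_0|^p-g_0(y_\ell).$$

Set $f_0(0)=g_0(0)=0$, and let $\bar c:=c-f_0\oplus g_0$.

With $z=x_\ell-x_{\ell'}$ we have $|z|\le\sqrt dR$ and

$$\bar c(x_\ell,y_{\ell'})=|z_0+z|^p-|z_0|^p-\langle z_1,z\rangle\asymp R^{p-\sigma}|z|^\sigma,$$

with constants depending only on $p$ and $d$. For $p>2$ this follows from Taylor's formula, since the Hessian of $|\cdot|^p$ at $x$ is comparable to $|x|^{p-2}I$.

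Because $e_2\perp z_0$, the function $f_0$ agrees on partners. For the same reason, $\bar c$ takes a single value $\bar\Delta$ on all partners, in either order. This value satisfies $\bar\Delta\asymp R^p(bM)^{-\sigma}\asymp\Delta$.

We now fix the constants.

- For large $b$, we have $\bar c(x_\ell,y_{\ell'})\ge\bar\Delta$ whenever $\ell\ne\ell'$.
- For large $b'$, we also have $\bar c(0,y_\ell)\ge\bar\Delta$ and $\bar c(x_\ell,0)\ge\bar\Delta$.
- For small $c_1$, all points have norm at most $m^{-1/q}$.

*Step 2: the measures.* Let $\nu$ give mass $1/n$ to each $y_\ell$. For $\vartheta\in[-1,1]^N$, let $\mu^\vartheta$ give masses $(1\pm\vartheta_i)/n$ to the two points $x_\ell$ of the $i$-th pair. Both measures give mass $1-m$ to the origin. Thus $(\mu^\vartheta,\nu)\in\mathcal M_q$.

Let $P$ be any probability measure on the origin and the points $x_\ell$. Mass that $y_\ell$ receives from a point other than $x_\ell$ has reduced cost at least $\bar\Delta$. So

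$$\mathcal C_0(P,\nu)\ge\int f_0\,dP+\int g_0\,d\nu+\bar\Delta\sum_\ell\Big(\frac1n-P(\{x_\ell\})\Big)_+.\tag{7.13}$$

For $P=\mu^\vartheta$, transport within pairs attains equality. Hence

$$\mathcal C_0(\mu^\vartheta,\nu)=\mathcal C_0(\mu^0,\nu)+\frac{\bar\Delta}n\sum_{i=1}^N|\vartheta_i|.\tag{7.14}$$

Let $w$ be the density of any coupling of $P$ and $\nu$. For an atom $y$ of mass $\nu_y$, the function $w(\cdot,y)$ has $P$-mean $1$ and takes values in $[0,1/\nu_y]$. By convexity,

$$\int\varphi(w(\cdot,y))\,dP\le\nu_y\,\varphi(1/\nu_y)+(1-\nu_y)\varphi(0).$$

The right-hand side is at most $C\Gamma_n$ for $y=y_\ell$. Since $m\le1/2$, it is at most $Cm$ for $y=0$. Therefore

$$0\le\mathcal C_\varepsilon(P,\nu)-\mathcal C_0(P,\nu)\le Cm\Gamma_n.\tag{7.15}$$

*Step 3: the empirical cost.* Take $\mu=\mu^0$. Each $x_\ell$ is missed by the sample with probability $(1-1/n)^n\ge1/4$. By convexity of $\mathcal C_0(\mu_n,\cdot)$ and (7.13),

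$$\mathbb E\,\mathcal C_\varepsilon(\mu_n,\nu_n)\ge\mathbb E\,\mathcal C_0(\mu_n,\nu)\ge\mathcal C_0(\mu,\nu)+m\bar\Delta/4.$$

Together with (7.15), this proves the first bound.

*Step 4: arbitrary estimators.* We use [CL, Lemma 1] and Bernstein's theorem on polynomial approximation of $|t|$. For every even $J\ge2$, they provide two probability measures on $[-1,1]$ whose moments agree up to order $J$ and whose first absolute moments differ by at least $1/(CJ)$.

Take $J=2\lceil\log N\rceil$. Draw the $\vartheta_i$ independently from one of these measures or the other. Call the resulting laws of the data $\mathbb P_0$ and $\mathbb P_1$.

The probability of a given sample sequence is a product of polynomials in the $\vartheta_i$. The degree in $\vartheta_i$ is the number of observations in the $i$-th pair. So $\mathbb P_0$ and $\mathbb P_1$ agree on sequences with at most $J$ observations in every pair. For $N\ge C_1$, this gives

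$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N\binom n{J+1}\Big(\frac2n\Big)^{J+1}\le\frac{N2^{J+1}}{(J+1)!}\le\frac12.$$

By (7.14), the two prior means $T_0,T_1$ of $\mathcal C_0(\mu^\vartheta,\nu)$ differ by at least $m\Delta/(CJ)$. The prior standard deviations are at most $Cm\Delta/\sqrt N$. Every estimator satisfies

$$\mathbb E_0|\widehat{\mathcal C}-T_0|+\mathbb E_1|\widehat{\mathcal C}-T_1|\ge|T_1-T_0|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).$$

Using (7.15), we conclude that

$$\mathcal R_n(\mathcal M_q)\ge\frac{m\Delta}{CJ}-\frac{Cm\Delta}{\sqrt N}-Cm\Gamma_n.$$

For large $C_1$, the first term absorbs the second. ∎

**Proof of Lemma 6.1.** Part (a) follows by substituting $\kappa=\min\{1,as\}$ in (2.1).

For (b), note that $\theta_1$ is a convex combination of $1-1/s$ and $s/(s+k)$. Moreover $s/(s+2)\ge\theta_0$, with equality only at $s=2$.

For (c), the equality $\theta=1/2$ requires $s\ge2$. If $k\le2$ or $a\ge1/2$, then (a) and (b) show that $s\ge2$ is also sufficient.

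Now let $k>2$. The expression $u-a$ is strictly increasing in $s$, and it equals $1/2$ at

$$\bar s:=\frac{k(1+2a)}D,\qquad D:=1+2a(k-1).$$

A direct computation gives

$$\bar s-2=\frac{(k-2)(1-2a)}D,\qquad a\bar s-1=\frac{(2a-1)(1+ak)}D.$$

Thus $a\bar s<1$ exactly when $a<1/2$, and in that case $2<\bar s=q_*/p$. Since $\theta_1$ is continuous and increasing in $s$, both claims in (c) follow. ∎
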